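# The Directed Toroidal Arrangement Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the directed circular arrangement problem with the circle replaced by a product of $k$ directed circles of equal length $m$. A weighted directed graph on $n=m^k$ vertices is to be mapped one-to-one onto this unidirectional torus, minimizing the total weighted edge length. For $k=1$ a poly-logarithmic approximation factor is known. For $k=2$ we know of no earlier bound beyond the trivial $O(\sqrt n)$, and we show that the natural spreading metric relaxation has an integrality gap of $\Omega(n^{1/8})$.

We give a randomized polynomial time algorithm with approximation factor $2^{O(\sqrt{\log n\log\log n})}$ for every $k$. It first builds a hierarchy of ordered clusters by repeated sparse directed cuts. It then scatters the clusters over the torus at random. Finally, it corrects the scattering into an exact bijection, moving nearby vertices by nearly equal amounts so that short edges are not reversed.

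## 1 Introduction

In the *directed circular arrangement* (DCA) problem, the vertices of a weighted directed graph are placed at distinct, evenly spaced points of a circle, and each edge pays its weight times its clockwise length. Liberatore [11] gave an $\tilde O(\sqrt n)$-approximation for DCA, and Naor and Schwartz [13] improved the factor to $O(\log n\log\log n)$. One of their motivations is the placement of communicating stations on a one-way ring.

Larger networks are often products of rings. The unidirectional torus, in which a message can move only forward in each coordinate, is a classical example [4]. This leads to the *directed toroidal arrangement* (DTA) problem. The vertices are mapped one-to-one onto $\mathbb Z_m^k$, and the length of an edge is the sum of its clockwise lengths in the $k$ coordinates. We ask whether DTA can still be approximated well when $k\ge2$.

Without directions, higher dimension causes little trouble. Poly-logarithmic factors for arrangements on grids of fixed dimension are due to Hansen [9] and Even et al. [6]; see also Rotter and Vygen [16]. They carry over to undirected tori. Heuristics for mapping processes onto tori are studied in [8]. We have not found an earlier approximation algorithm for DTA with $k\ge 2$. Any bijection is a $km$-approximation, which for $k=2$ is a factor of $2\sqrt n$.

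Two difficulties appear in dimension two that are absent on the circle. The first is that an edge is short only if it advances in *every* coordinate. Short lengths add up exactly along a directed path. Thus a set of $r$ vertices may need an extent of $r$, although the torus has room for it in a box of side $\sqrt r$. A spreading metric sees only the second quantity, and loses a polynomial factor as a result.

The second difficulty is that the torus is full. On a circle, an approximate placement is turned into a bijection by sorting. On a torus there is no such order, and moving a vertex by one step can raise the length of an edge from $1$ to $m$.

## 2 Our Results

Our main result is a randomized algorithm for DTA with expected polynomial running time. For every integer $h$ with $1\le h\le\log m$, its approximation factor is
$$m^{1/h}\,(\log n)^{O(h)}.$$
A suitable $h$ gives $2^{O(\sqrt{\log n\log\log n})}=n^{o(1)}$ (Theorem 10). The dimension $k$ is part of the input, and all $k$ sides have the same length.

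The algorithm passes through an intermediate object, which we call a *penalized layering*. It consists of a time for each vertex and a hierarchy of small clusters. An edge between different clusters must either advance in time by the scale at which it is cut, or pay a penalty. Its role is similar to that of the penalized linear arrangement in [13]. In Section 4 we turn any penalized layering into an arrangement, losing a poly-logarithmic factor for the cluster sizes that we use. In Section 5 we find a cheap layering.

Section 6 contains two lower bounds. For every fixed $k\ge2$, the spreading metric relaxation has a polynomial integrality gap. For every fixed $k$, DTA is as hard to approximate as directed feedback edge set, up to a factor of $2$. We do not obtain a poly-logarithmic factor for $k\ge2$, and we do not rule one out. For $k=1$ the algorithm of [13] is better than ours.

Several of our tools have earlier sources. Ordering clusters so that edges between them are delayed is used in scheduling with communication delays [5]. Cutting repeatedly until no sparse cut remains is standard in graph clustering [10]. Our cut subroutine combines directed metrics of the kind used by Agarwal et al. [1] with Bourgain's embedding [2, 12]. Our final correction is a discrete relative of the scale-by-scale constructions of bi-Lipschitz maps by Rivière and Ye [15] and Burago and Kleiner [3].

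## 3 Preliminaries

The input consists of integers $k\ge1$ and $m\ge2$, a loopless directed graph $G=(V,E)$ with $|V|=n=m^k$, and non-negative rational weights $w$. A smaller graph is padded with isolated vertices. We assume $n\ge4$ and $w(E)>0$. Logarithms written $\log$ are to base $2$.

An *arrangement* is a bijection $f:V\to\mathbb Z_m^k$. Its cost is
$$\sum_{(u,v)\in E}w(u,v)\sum_{i=1}^k\Big(\big(f_i(v)-f_i(u)\big)\bmod m\Big).$$
The minimum cost $OPT$ satisfies $w(E)\le OPT\le km\,w(E)$. We write $\operatorname{dist}$ for the *undirected* $\ell_1$ distance on $\mathbb Z_m^k$, and $e_1,\dots,e_k$ for the unit vectors.

For $g:V\to\mathbb Z$, let
$$\operatorname{fwd}(g)=\sum_{(u,v)\in E}w(u,v)\big(g(v)-g(u)\big)^+,\qquad \operatorname{back}(g)=\sum_{(u,v)\in E:\ g(v)<g(u)}w(u,v).$$

**Lemma 1.** *From an arrangement of cost $\Phi$ one can compute in polynomial time an injective map $g=(g_1,\dots,g_k):V\to\{0,\dots,m-1\}^k$ such that*
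$$\sum_i\operatorname{fwd}(g_i)\le\Phi\qquad\text{and}\qquad m\sum_i\operatorname{back}(g_i)\le\Phi .$$
*When $V$ is ordered lexicographically by $g$, the backward edges have weight at most $\Phi/m$.*

*Proof.* Set $g_i(v)=(f_i(v)+\theta_i)\bmod m$. An edge of clockwise length $a$ in coordinate $i$ has $g_i(v)-g_i(u)\in\{a,a-m\}$. The second value occurs for exactly $a$ of the $m$ choices of $\theta_i$. Choose each $\theta_i$ to minimize $\operatorname{back}(g_i)$. An edge that is backward in the lexicographic order is backward in some coordinate. □

Throughout, we fix an integer $h$ with $1\le h\le\log m$ and set $K=\lceil m^{1/h}\rceil$. Then
$$K\ge2,\qquad K^h\ge m,\qquad kh\le\log n.$$

**Definition 1.** A *penalized layering with slack $s\ge1$* consists of a function $t:V\to\mathbb Z$ and partitions $\mathcal P_0,\dots,\mathcal P_h$ of $V$ such that:

- $\mathcal P_h=\{V\}$, and $\mathcal P_{j-1}$ refines $\mathcal P_j$ for $1\le j\le h$;
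- every cluster of $\mathcal P_j$ has at most $sK^{jk}$ vertices.

The *level* of an edge is the least $j$ for which its endpoints lie in one cluster of $\mathcal P_j$. An edge $(u,v)$ of level $j$ is *timely* if $t(v)-t(u)\ge K^j$. A timely edge costs $w(u,v)\min\{m,t(v)-t(u)\}$, and any other edge costs $m\,w(u,v)$. The cost of the layering is the sum over all edges, and is always at least $w(E)$.

We use Bourgain's theorem in the following form [2, 12]. There is an absolute constant $c$ such that, for every semimetric $d$ on at most $n$ points, one can sample in polynomial time a non-empty set $B$ of points satisfying
$$\mathbb E\,\big|d(u,B)-d(v,B)\big|\ge\frac{d(u,v)}{c\log n}\qquad\text{for all }u,v. \tag{1}$$

## 4 An Approximation Algorithm for Directed Toroidal Arrangement

We run the time of a layering along the main diagonal of the torus, stretched by a factor $A$. A timely edge then has room to spare in every coordinate. Part of this room is used to translate the clusters at random, which makes the placement nearly uniform. The rest is used to make it exactly uniform.

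For a layering with slack $s$, set
$$\varepsilon=\frac1{250k\lceil\log n\rceil},\qquad H=\Big\lceil\frac{20s(h+1)^2\log n}{\varepsilon^2}\Big\rceil,\qquad A=16kH,$$
and let $L_j=\min\{m,HK^{j+1}\}$ for $-1\le j\le h$. Since $kh\le\log n$, we have $H=O(s\log^5n)$.

When $H<m$, the *density* of a map $x:V\to\mathbb Z_m^k$ is
$$\rho(y)=\sum_{v\in V}\Pr[x(v)+\zeta=y],$$
where $\zeta$ is uniform on $\{0,\dots,H-1\}^k$. We call $x$ *balanced* if $|\rho(y)-1|\le\varepsilon$ for every $y$.

> **APPROXDTA**$(G)$
>
> 1. Compute a penalized layering $(t,\mathcal P_0,\dots,\mathcal P_h)$. If $H\ge m$, output any arrangement.
> 2. For each $0\le j\le h$ and $X\in\mathcal P_j$, independently draw an offset $\xi_{j,X}$ uniformly from $\{0,\dots,L_j-1\}^k$. With $X_j(v)$ denoting the cluster of $v$ in $\mathcal P_j$, put
> $$\tilde x(v)=A\,t(v)\,(1,\dots,1)+\sum_{j=0}^h\xi_{j,X_j(v)},\qquad x(v)=\tilde x(v)\bmod m.$$
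> 3. If $x$ is not balanced, return to Step 2.
> 4. Output the bijection obtained from $x$ by Lemma 3.

**Lemma 2.** *The map $x$ of Step 2 is balanced with probability at least $1/2$.*

*Proof.* Let $\rho_j(y)$ be the expectation of $\rho(y)$ given the offsets at levels $j,\dots,h$. Then $\rho_0=\rho$. Since $L_h=m$, the top offset is uniform on the torus, so $\rho_{h+1}\equiv1$.

Fix $0\le j\le h$ and condition on the offsets above level $j$. Then $\rho_j(y)$ has mean $\rho_{j+1}(y)$. It is a sum of independent terms, one for each $X\in\mathcal P_j$, namely
$$\sum_{v\in X}\Pr\big[x(v)+\zeta=y\ \big|\ \text{offsets at levels }j,\dots,h\big].$$
The part of $x(v)+\zeta$ that remains random includes an independent uniform vector from a box of side $L_{j-1}$. For $j=0$ this vector is $\zeta$. If $L_{j-1}=m$, then $\rho_j\equiv\rho_{j+1}\equiv1$. Otherwise each term is at most
$$\frac{sK^{jk}}{(HK^j)^k}\le\frac sH.$$

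Let $\eta=\varepsilon/(h+1)$. If $\rho_{j+1}(y)\le2$, Bernstein's inequality gives
$$\Pr\big[|\rho_j(y)-\rho_{j+1}(y)|>\eta\big]\le2\exp\Big(-\frac{\eta^2H}{5s}\Big)\le2n^{-5}.$$
Expose the levels from the top down, and take a union bound over the $h+1$ levels and the $n$ points. With probability at least $1/2$ no deviation exceeds $\eta$, and then $x$ is balanced. □

The next lemma may move a vertex a long way. What it guarantees is that nearby vertices move by almost the same vector.

**Lemma 3.** *Suppose $H<m$ and $x$ is balanced. In polynomial time one can find vectors $\delta(v)\in\mathbb Z^k$ such that $f(v)=(x(v)+\delta(v))\bmod m$ is a bijection and, for all $u,v$,*
$$\|\delta(u)-\delta(v)\|_1\le\frac{\operatorname{dist}(x(u),x(v))}{16k}+5kH .$$

*Proof.* We give each vertex one unit of mass, transport the mass until every point holds exactly one unit, and then round.

*The sequence of mass distributions.* First spread the mass of $v$ according to the law of $x(v)+\zeta+\zeta'$, where $\zeta'$ is an independent copy of $\zeta$. The resulting mass function $\sigma$ is the average of $\rho$ over a box of side $H$. So, with $L=H$,
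$$|\sigma(y)-1|\le\varepsilon,\qquad|\sigma(y)-\sigma(y')|\le\frac{2\varepsilon}L\operatorname{dist}(y,y'). \tag{2}$$

A *stage* sets $L'=\min\{2L,m\}$ and performs one *step* for each $e=e_1,\dots,e_k$. The step replaces $\sigma$ by
$$\sigma'(y)=\frac1{L'}\sum_{a=0}^{L'-1}\sigma(y-ae).$$
Averaging preserves (2). It also ensures $|\sigma'(y+e)-\sigma'(y)|\le2\varepsilon/L'$. Hence after the stage (2) holds with $L'$ in place of $L$, and we set $L=L'$. After the stage with $L'=m$ we have $\sigma\equiv1$. The total number of steps is
$$T=k\lceil\log(m/H)\rceil\le\log n.$$

*Transport in one step.* Define
$$J(y)=\sum_{a=0}^{L'-1}\frac{L'-1-a}{L'}\,\sigma(y-ae).$$
Direct substitution gives $\sigma'(y)=\sigma(y)+J(y-e)-J(y)$.

Unroll each circle in direction $e$ to an infinite periodic line. On this line choose $F$ with $F(y)-F(y-e)=\sigma(y)$, and put $F'=F-J$. Then $F'(y)-F'(y-e)=\sigma'(y)$. Send from $y$ to $y+ae$ an amount of mass equal to the length of
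$$\big[F(y-e),F(y)\big)\ \cap\ \big[F'(y+(a-1)e),F'(y+ae)\big).$$
This rule is periodic and transports $\sigma$ to $\sigma'$. Call $a$ a *possible move* at $y$ if the amount is positive. Since $F'\le F$, possible moves are non-negative. Comparing the endpoints of the two intervals, a possible move satisfies
$$\Big|\sum_{b=1}^a\sigma'(y+be)-J(y)\Big|\le1+\varepsilon. \tag{3}$$
As $J(y)\le(1+\varepsilon)(L'-1)/2$, $L'\ge2$ and $\varepsilon\le1/10$, it follows that $a\le L'$.

Let $a\ge a'$ be possible moves at $y$ and $y'$ respectively, and let $D=\operatorname{dist}(y,y')$. By (2) and $L'\le2L$,
$$|J(y)-J(y')|\le2\varepsilon D,\qquad\sum_{b=1}^{a'}\big|\sigma'(y+be)-\sigma'(y'+be)\big|\le4\varepsilon D.$$
Applying (3) at both points gives
$$(1-\varepsilon)(a-a')\le\sum_{b=a'+1}^a\sigma'(y+be)\le6\varepsilon D+4.$$
Therefore
$$|a-a'|\le7\varepsilon D+5. \tag{4}$$

*Rounding.* Compose the initial spreading with the $T$ transports, always splitting the mass at a point proportionally. This gives a doubly stochastic matrix indexed by $V\times\mathbb Z_m^k$, so its support contains a perfect matching $f$. For each $v$, choose a trajectory from $x(v)$ to $f(v)$ that consists of a possible initial displacement followed by possible moves. Let $\delta(v)$ be its total displacement in $\mathbb Z^k$. All numbers involved are rational with polynomial bit length, so the supports, the matching and the trajectories can be computed in polynomial time.

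Consider the trajectories of $u$ and $v$. Their initial displacements differ by at most $2kH$ in $\ell_1$ norm. They therefore begin the first step at distance $D_0\le\operatorname{dist}(x(u),x(v))+2kH$. Let $\Xi$ be the sum of $|a-a'|$ over their $T$ steps. Their distance never exceeds $D_0+\Xi$, so (4) yields
$$\Xi\le T\big(7\varepsilon(D_0+\Xi)+5\big).$$
Since $14\varepsilon T\le1/(16k)$, we get $\Xi\le D_0/(16k)+10\log n$. Finally, $\|\delta(u)-\delta(v)\|_1\le2kH+\Xi$ and $10\log n\le H$, which gives the stated bound. □

**Theorem 4.** *Given a penalized layering with slack $s$ and cost $\Lambda$, APPROXDTA finds in expected polynomial time an arrangement of cost $O(s\log^7n)\cdot\Lambda$.*

*Proof.* If $H\ge m$, every arrangement costs at most $km\,w(E)\le kH\Lambda$. So assume $H<m$.

Let $(u,v)$ be a timely edge of level $j$, and put $\Delta=t(v)-t(u)\ge K^j$. Its endpoints have the same offsets at levels $j,\dots,h$. In each coordinate, the other offsets contribute a difference of at most
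$$\sum_{i=0}^{j-1}HK^{i+1}\le2HK^j\le A\Delta/2.$$
Thus every coordinate of $\tilde x(v)-\tilde x(u)$ lies in $[A\Delta/2,\,3A\Delta/2]$, and $\operatorname{dist}(x(u),x(v))\le2kA\Delta$. By Lemma 3,
$$\|\delta(v)-\delta(u)\|_1\le A\Delta/8+5kH\le A\Delta/2.$$
Every coordinate of $f(v)-f(u)$ is therefore congruent modulo $m$ to an integer in $[0,2A\Delta]$. The edge has length at most $2kA\Delta$.

Every edge, timely or not, has length at most $km$. So each edge costs at most $2kA$ times its cost in the layering, and $2kA=32k^2H=O(s\log^7n)$. The running time follows from Lemmas 2 and 3. □

## 5 Penalized Layering

In this section we find a penalized layering with slack $O(\log n)$ and cost $K(\log n)^{O(h)}\cdot OPT$.

We do not try to recover an optimal arrangement. We split each cluster by cheap directed cuts until no cheap cut separates many pairs of vertices that are still together. The coordinates of an optimal arrangement supply cheap cuts at every scale. So when we stop, most vertices of a typical cluster are close together in that arrangement, and there cannot be many of them.

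### 5.1 Directed Cuts with Symmetric Demands

Let $X\subseteq V$. For $S\subseteq X$, let $\operatorname{in}(S)$ be the weight of the edges from $X\setminus S$ to $S$, and let $\operatorname{out}(S)$ be the weight of the edges from $S$ to $X\setminus S$. We think of $S$ as the later side of the cut. Given $\lambda,b>0$ and non-negative demands $D(u,v)$ on unordered pairs of $X$, define
$$\operatorname{cost}(S)=\lambda\operatorname{in}(S)+m\operatorname{out}(S)+b,\qquad\operatorname{sep}(S)=\sum_{u\in S,\ v\in X\setminus S}D(u,v).$$

**Lemma 5.** *Let $\alpha=\lceil4c\log n\rceil$. If some demand is positive, one can find in expected polynomial time a set $S$ whose ratio $\operatorname{cost}(S)/\operatorname{sep}(S)$ is at most $\alpha$ times the minimum.*

*Proof.* Consider the following linear program in a semimetric $d$ on $X$, a potential $\pi:X\to\mathbb R$ and a number $r$. The objective sums over the edges inside $X$.
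$$\begin{aligned}
\min\quad&br+\sum_{(u,v)}w(u,v)\Big(\lambda\,\frac{d(u,v)+\pi(v)-\pi(u)}2+m\,\frac{d(u,v)-\pi(v)+\pi(u)}2\Big)\\
\text{s.t.}\quad&|\pi(u)-\pi(v)|\le d(u,v)\le r\qquad\forall u,v\in X,\\
&\sum_{\{u,v\}}D(u,v)\,d(u,v)=1.
\end{aligned}$$
Given $S$ with $\operatorname{sep}(S)>0$, take its cut metric, its indicator function and $r=1$, all divided by $\operatorname{sep}(S)$. This solution has value $\operatorname{cost}(S)/\operatorname{sep}(S)$. Hence the optimal value $\tau$ is at most the minimum ratio.

Take an optimal solution, sample $B$ as in (1), and put $\psi=d(\cdot,B)$. The sum $\sum D(u,v)|\psi(u)-\psi(v)|$ is at most $1$ and has mean at least $1/(c\log n)$. After an expected $O(\log n)$ samples it is at least $1/(2c\log n)$. Then one of the two functions $\gamma=\pi\pm\psi$ satisfies
$$\sum_{\{u,v\}}D(u,v)\,|\gamma(u)-\gamma(v)|\ge\frac1{2c\log n}.$$

Since $\psi$ is $1$-Lipschitz and $d(u,v)+\pi(v)-\pi(u)\ge0$, every ordered pair satisfies
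$$\big(\gamma(v)-\gamma(u)\big)^+\le d(u,v)+\pi(v)-\pi(u).$$
Also $\max\gamma-\min\gamma\le2r$. Let $S_\theta=\{v:\gamma(v)\ge\theta\}$, and integrate over $\theta\in[\min\gamma,\max\gamma]$. The integral of $\operatorname{cost}(S_\theta)$ is at most $2\tau$, and that of $\operatorname{sep}(S_\theta)$ is at least $1/(2c\log n)$. Some $S_\theta$ therefore has ratio at most $\alpha\tau$. □

### 5.2 Splitting the Clusters

Fix a guess $C>0$ for $OPT$ and a non-empty set $U\subseteq V$ of *active* vertices. Set
$$\phi=\frac{12kKhC}{|U|},\qquad N=12\alpha kKh\lceil\log n\rceil.$$
Note that $N/K=O(\log^3n)$. The following procedure splits a cluster $X$ at level $j$.

> **SPLIT**$(X,j,U)$
>
> 1. Set $\mathcal Q=\{X\}$, $\lambda=K^j$ and $b=b_X=C|U\cap X|/|U|$.
> 2. For each $Y\in\mathcal Q$, put demand $1/|U\cap Y|$ on every pair in $U\cap Y$. All other demands are zero. If no demand is positive, return $\mathcal Q$.
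> 3. Find $S\subseteq X$ by Lemma 5. If $\operatorname{cost}(S)>\alpha\phi\operatorname{sep}(S)$, return $\mathcal Q$.
> 4. Record $S$. Replace each $Y\in\mathcal Q$ by the non-empty sets among $Y\cap S$ and $Y\setminus S$, and go to Step 2.

Every recorded cut is a cut of the whole of $X$, and is charged for all edges of $X$ that cross it. Only the demands change during the procedure. Each recorded cut strictly refines $\mathcal Q$, so the running time is polynomial in expectation. With the demands of the returned partition,
$$\operatorname{cost}(S)\ge\phi\operatorname{sep}(S)\qquad\text{for every }S\subseteq X. \tag{5}$$

Starting from $\mathcal P_h=\{V\}$, we obtain $\mathcal P_{j-1}$ by applying SPLIT$(X,j,U)$ to every $X\in\mathcal P_j$, for $j=h,\dots,1$. We call this a *round*.

**Lemma 6.** *At most $N$ cuts are recorded in any one cluster. The cuts recorded at any one level have total cost at most $NC$.*

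*Proof.* Consider the potential $\sum_{Y\in\mathcal Q}|U\cap Y|\ln|U\cap Y|$. It is non-negative and initially at most $|U\cap X|\ln n$. If the active vertices of $Y$ are split into groups of sizes $p,q>0$, the potential drops by
$$p\ln\frac{p+q}p+q\ln\frac{p+q}q\ \ge\ \frac{pq}{p+q}.$$
The right side is the contribution of $Y$ to $\operatorname{sep}(S)$. Hence the cuts recorded in $X$ have total cost at most
$$\alpha\phi\,|U\cap X|\ln n\le Nb_X.$$
If $b_X=0$, no cut is recorded. Otherwise each cut costs at least $b_X$, so there are at most $N$ of them. The second claim follows from $\sum_{X\in\mathcal P_j}b_X=C$. □

Call $W\subseteq U$ *sparse* if $|W\cap X|\le K^{jk}$ for all $0\le j\le h$ and $X\in\mathcal P_j$.

**Lemma 7.** *If $C\ge OPT$, there is a sparse set of size at least $|U|/2$.*

*Proof.* Apply Lemma 1 to an optimal arrangement to obtain $g$. We construct sets $U=Z_h\supseteq\dots\supseteq Z_0$ with $|Z_j\setminus Z_{j-1}|\le|U|/(2h)$ and the following property.

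$(*)$ For every $X\in\mathcal P_j$ and every coordinate $i$, the values of $g_i$ on $Z_j\cap X$ lie in an interval of $K^j$ consecutive integers.

The property holds for $j=h$ because $K^h\ge m$. Suppose it holds for some $j\ge1$. Fix $X$ and $i$, and let $a$ be the first integer of the interval. For $\theta$ uniform in $\{1,\dots,K^{j-1}\}$, consider the $K$ *test cuts*
$$\{v\in X:\ g_i(v)\ge a+\theta+lK^{j-1}\},\qquad l=0,\dots,K-1.$$
Their thresholds divide the interval into pieces of at most $K^{j-1}$ integers.

Each integer is a threshold with probability at most $K^{-(j-1)}$. So an edge $(u,v)$ of $G[X]$ enters at most $(g_i(v)-g_i(u))^+/K^{j-1}$ test cuts in expectation. It leaves at most $K$ of them, and none unless $g_i(v)<g_i(u)$. We can therefore fix $\theta$ so that these $K$ cuts have total cost at most
$$K\big(\operatorname{fwd}_X(g_i)+m\operatorname{back}_X(g_i)+b_X\big),$$
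where the subscript $X$ restricts the sums to the edges of $G[X]$.

Summing over $X$ and $i$, all test cuts at level $j$ cost at most $2KC+kKC\le3kKC$. By (5), their total separated demand is at most
$$\frac{3kKC}\phi=\frac{|U|}{4h}.$$

For each test cut of $X$ and each $Y\in\mathcal P_{j-1}$ with $Y\subseteq X$, discard the smaller of the two groups into which the cut divides $U\cap Y$, breaking ties arbitrarily. Let $Z_{j-1}$ consist of the vertices of $Z_j$ that are not discarded. Since $\min\{p,q\}\le2pq/(p+q)$, at most $|U|/(2h)$ vertices are discarded in total. The vertices of $Z_{j-1}\cap Y$ lie on the same side of every test cut of $X$, so $(*)$ holds for $j-1$.

Now $|Z_0|\ge|U|/2$. As $g$ is injective and $Z_0\subseteq Z_j$, property $(*)$ gives $|Z_0\cap X|\le K^{jk}$ for every $X\in\mathcal P_j$. □

The sparse sets are the independent sets of a laminar matroid. A largest one is therefore found greedily, without knowledge of $g$.

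We next assign times. Let $c_j(v)\in\{0,\dots,N\}$ be the number of cuts recorded at level $j$ that contain $v$. Put $M=2N+1$, and define the *clock* of the round by
$$t'(v)=2K\sum_{j=1}^hM^{j-1}c_j(v).$$
An edge of level $j\ge1$ is *reversed* if it leaves some cut recorded at level $j$. Let
$$\beta=(M/K)^h=(\log n)^{O(h)}.$$

**Lemma 8.** *In any round the following hold.*

1. *An edge $(u,v)$ of level $0$ has $t'(u)=t'(v)$.*
2. *A non-reversed edge $(u,v)$ of level $j\ge1$ has $t'(v)-t'(u)\ge K^j$.*
3. *The reversed edges have total weight at most $K\beta C/m$.*
4. *The sum of $w(u,v)(t'(v)-t'(u))$ over the non-reversed edges is at most $3K\beta C$.*

*Proof.* The endpoints of an edge of level $j$ have equal values of $c_i$ for all $i>j$. This proves (1).

A non-reversed edge of level $j\ge1$ enters some number $\nu\ge1$ of cuts at level $j$ and leaves none. So $c_j(v)-c_j(u)=\nu$. The lower levels change $\sum_iM^{i-1}c_i$ by at most $N\sum_{i=1}^{j-1}M^{i-1}\le M^{j-1}/2$. Consequently
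$$KM^{j-1}\le t'(v)-t'(u)\le3K\nu M^{j-1}.$$
Since $M\ge K$, this proves (2).

By Lemma 6, $m$ times the weight of the reversed edges is at most $hNC$. Since $M/K\ge2$, we have $hN\le hM/2\le K\beta$. This proves (3).

Lemma 6 also shows that the sum of $w(u,v)\nu$ over the non-reversed edges of level $j$ is at most $NC/K^j$. The sum in (4) is therefore at most
$$\sum_{j=1}^h3KM^{j-1}\frac{NC}{K^j}\le\frac32KC\sum_{j=1}^h(M/K)^j\le3K\beta C.\qquad\square$$

### 5.3 An Approximation Algorithm for Penalized Layering

One round controls the cluster sizes for half of the active vertices. We repeat on the remainder and intersect the hierarchies. Let $R=\lfloor\log n\rfloor+1$.

> **APPROXLAYERING**$(G,C)$
>
> 1. Set $U=V$.
> 2. While $U\ne\emptyset$: perform a round on the whole graph with active set $U$, and find a largest sparse set $W$. If $|W|<|U|/2$, abort. Otherwise set $U\leftarrow U\setminus W$.
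> 3. For each $j$, let $\mathcal P_j$ be the common refinement of the level-$j$ partitions of all rounds. Let $t''$ be the sum of the clocks of all rounds.
> 4. Order each cluster of $\mathcal P_0$ so as to minimize the weight of its backward edges. Let $\operatorname{rank}(v)\in\{0,1,\dots\}$ be the position of $v$ in its cluster.
> 5. Output $t=2R\,t''+\operatorname{rank}$ and the partitions $\mathcal P_0,\dots,\mathcal P_h$.

**Theorem 9.** *APPROXLAYERING runs in expected polynomial time. If it does not abort, it outputs a penalized layering with slack $R$. If $C\ge OPT$, it does not abort, and the layering costs $O(R^2K\beta)\cdot C$.*

*Proof.* There are at most $R$ rounds. If there is no abort, their sets $W$ partition $V$. A cluster of the final partition $\mathcal P_j$ contains at most $K^{jk}$ vertices from each of these sets, so the slack is $R$. In particular, clusters of $\mathcal P_0$ have at most $\log n+1$ vertices. Step 4 can thus be done exactly in polynomial time, by dynamic programming over subsets.

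Let $C\ge OPT$. By Lemma 7 there is no abort. We bound the cost of three classes of edges.

*Edges reversed in some round.* Each costs at most $m$ times its weight. By Lemma 8(3), together they cost at most $RK\beta C$.

*Other edges of final level $j\ge1$.* Such an edge $(u,v)$ has level $j$ in some round, and no clock decreases along it. Hence $\Delta=t''(v)-t''(u)\ge K^j$. Ranks differ by less than $R$, so
$$R\Delta\le t(v)-t(u)\le3R\Delta.$$
The edge is timely. By Lemma 8(4), these edges cost at most $9R^2K\beta C$ together.

*Edges of final level $0$.* Here $t(v)-t(u)$ is the difference of the ranks. The forward edges are timely and cost at most $R\,w(E)\le RC$. In each cluster, the order of Step 4 is at least as good as the lexicographic order that Lemma 1 derives from an optimal arrangement. So the backward edges cost at most $OPT\le C$. □

**Theorem 10.** *For every integer $h$ with $1\le h\le\log m$, there is a randomized algorithm for DTA on $\mathbb Z_m^k$ with approximation factor $m^{1/h}(\log n)^{O(h)}$. Its expected running time is polynomial in the input size, uniformly in $h$ and $k$. In particular, DTA can be approximated within $2^{O(\sqrt{\log n\log\log n})}$.*

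*Proof.* Run APPROXLAYERING for $C=2^iw(E)$ with $i=0,\dots,\lceil\log(km)\rceil$, and keep the cheapest layering. One of the guesses lies in $[OPT,2\,OPT]$. By Theorems 4 and 9, APPROXDTA then finds an arrangement of cost
$$O(K\beta\log^{10}n)\cdot OPT=m^{1/h}(\log n)^{O(h)}\cdot OPT.$$
For the last statement, take $h=\max\{1,\lfloor\sqrt{\log m/\log\log n}\rfloor\}$. □

## 6 Lower Bounds

Let $a_1\le\dots\le a_{n-1}$ be the directed distances from a point of the torus to the other points. They are also the distances from the other points to it. The *spreading metric relaxation* of DTA minimizes $\sum w(u,v)d(u,v)$ over non-negative functions $d$ that vanish on the diagonal and satisfy:

- the directed triangle inequality;
- $d(u,v)+d(v,u)\ge m$ for all $u\ne v$;
- for all $u$ and all $S\subseteq V\setminus\{u\}$, both $\sum_{v\in S}d(u,v)$ and $\sum_{v\in S}d(v,u)$ are at least $a_1+\dots+a_{|S|}$.

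Every arrangement satisfies these constraints, and the right-hand sides of the spreading constraints are the largest valid ones.

**Theorem 11.** *For fixed $k\ge2$, the spreading metric relaxation has integrality gap $\Omega(m^{(k-1)/(2k)})$. For $k=2$ this is $\Omega(n^{1/8})$.*

*Proof.* Let $V=\{1,\dots,n\}$ and $r=\lfloor\sqrt m\rfloor$. Take a unit-weight edge $(u,v)$ for all $1\le u<v\le r$. Define
$$d(u,v)=2k(v-u)^{1/k}\ \text{ for }u<v,\qquad d(u,v)=2km\ \text{ for }u>v.$$
All values are at most $2km$, so the triangle inequality follows from concavity. The second constraint is immediate. A box of side $\lceil(j+1)^{1/k}\rceil$ has at least $j+1$ points, so $a_j\le2kj^{1/k}$. The $j$-th smallest positive value of $d$ from or to any vertex is at least $2kj^{1/k}$. Thus $d$ is feasible, and its value is $O(r^{2+1/k})$.

Now take any arrangement, and call an edge *long* if its length is at least $m/2$. If there are at least $r/2$ long edges, the cost is at least $rm/4\ge r^3/4$. Otherwise, delete one endpoint of each long edge. Among the vertices $1,\dots,r$ there remain $v_1<\dots<v_q$, with $q>r/2$ and no long edge between them.

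Two clockwise distances below $m/2$ add without wrapping around. So for $i<j<l$, the length of $(v_i,v_l)$ is the sum of the lengths of $(v_i,v_j)$ and $(v_j,v_l)$. Hence $(v_i,v_l)$ has length at least $l-i$, and the cost is again $\Omega(r^3)$. The gap is $\Omega(r^{1-1/k})$. □

**Theorem 12.** *For every fixed $k\ge1$, a $\gamma$-approximation for DTA gives a $2\gamma$-approximation for unweighted directed feedback edge set.*

*Proof.* Let a directed graph have $p$ vertices, $q$ edges and a minimum feedback edge set of size $F\ge1$. Set $m=pq$ and pad the graph to $m^k$ vertices. Placing the original vertices consecutively along one axis, in an optimal order, costs at most $mF+pq\le2mF$. By Lemma 1, an arrangement of cost at most $2\gamma mF$ yields a feedback edge set of size at most $2\gamma F$. □

Unweighted directed feedback vertex set is NP-hard to approximate within any constant factor [14], and it reduces to directed feedback edge set with the approximation factor preserved [7]. For every fixed $k$, DTA is therefore NP-hard to approximate within any constant factor.

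## References

[1] A. Agarwal, M. Charikar, K. Makarychev, and Y. Makarychev, *$O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems*, Proc. 37th ACM Symposium on Theory of Computing, 2005, pp. 573–581.

[2] J. Bourgain, *On Lipschitz embedding of finite metric spaces in Hilbert space*, Israel Journal of Mathematics, Vol. 52 (1985), pp. 46–52.

[3] D. Burago and B. Kleiner, *Rectifying separated nets*, Geometric and Functional Analysis, Vol. 12 (2002), pp. 80–92.

[4] W. J. Dally, *Performance analysis of k-ary n-cube interconnection networks*, IEEE Transactions on Computers, Vol. 39 (1990), pp. 775–785.

[5] S. Davies, J. Kulkarni, T. Rothvoss, J. Tarnawski, and Y. Zhang, *Scheduling with communication delays via LP hierarchies and clustering*, Proc. 61st IEEE Symposium on Foundations of Computer Science, 2020.

[6] G. Even, J. Naor, S. Rao, and B. Schieber, *Divide-and-conquer approximation algorithms via spreading metrics*, Journal of the ACM, Vol. 47 (2000), pp. 585–616.

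[7] G. Even, J. Naor, B. Schieber, and M. Sudan, *Approximating minimum feedback sets and multicuts in directed graphs*, Algorithmica, Vol. 20 (1998), pp. 151–174.

[8] R. Glantz, H. Meyerhenke, and A. Noe, *Algorithms for mapping parallel processes onto grid and torus architectures*, arXiv:1411.0921, 2014.

[9] M. D. Hansen, *Approximation algorithms for geometric embeddings in the plane with applications to parallel processing problems*, Proc. 30th IEEE Symposium on Foundations of Computer Science, 1989.

[10] R. Kannan, S. Vempala, and A. Vetta, *On clusterings: good, bad and spectral*, Journal of the ACM, Vol. 51 (2004), pp. 497–515.

[11] V. Liberatore, *Circular arrangements*, Proc. 29th International Colloquium on Automata, Languages and Programming, 2002, pp. 1054–1065.

[12] N. Linial, E. London, and Y. Rabinovich, *The geometry of graphs and some of its algorithmic applications*, Combinatorica, Vol. 15 (1995), pp. 215–245.

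[13] J. Naor and R. Schwartz, *The directed circular arrangement problem*, ACM Transactions on Algorithms, Vol. 6 (2010). Preliminary version in SODA 2004.

[14] OpenAI, *Constant-factor hardness of directed feedback vertex set*, preprint, September 2026, github.com/openai/math.

[15] T. Rivière and D. Ye, *Resolutions of the prescribed volume form equation*, Nonlinear Differential Equations and Applications, Vol. 3 (1996), pp. 323–369.

[16] D. Rotter and J. Vygen, *d-dimensional arrangement revisited*, Information Processing Letters, Vol. 113 (2013), pp. 498–505.
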